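# Universal Inflation of the Logarithmic Score by Localized Bandwidths in Kernel Density Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel density forecasts with localized bandwidths need not integrate to one, yet they are ranked by their out-of-sample logarithmic score. We determine how much score this freedom is worth. Consider any stationary ergodic series that has a conditional density given its past and finite logarithmic moments, and any bounded, radially decreasing kernel. We prove that the best vanishing localized bandwidth outscores the true marginal density by an amount converging to a positive constant that depends only on the kernel. No mixing or smoothness condition is needed. The constant is exactly one for the uniform kernel in every dimension, and lies between 0.48 and 1 for the univariate Gaussian kernel. On the real line we also bound the gain for arbitrary consistent samples, such as estimated GARCH residuals. With vanishing bandwidths, the worst case is then exactly one for every kernel that is convex on the half-line. Finally, for smooth densities with regular tails, the Bayesian localized bandwidth of Cheng, Gao and Zhang (2014), with shape hyperparameter in $(5/2,7/2]$ and a small fixed scale, eventually outscores the density that it estimates.

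KEYWORDS: Ergodic process; localized bandwidth; logarithmic score; maximal function; Poisson approximation.

## 1 Introduction

Kernel smoothing is a standard way of turning a sample into a density forecast. Such forecasts are usually compared by the average logarithm of the density that they assign to realized outcomes (Amisano and Giacomini, 2007). The justification is that no density can score higher in expectation than the true one (Gneiting and Raftery, 2007). This paper studies what becomes of that comparison when the bandwidth depends on the point of evaluation.

Localized bandwidths go back to the nearest neighbour rule of Loftsgaarden and Quesenberry (1965). Terrell and Scott (1992) and Sain and Scott (1996) examined their squared error, and Devroye and Lugosi (2000) showed that they cannot be tuned optimally in $L_1$. Gangopadhyay and Cheung (2002) proposed a posterior mean bandwidth at each point. Cheng, Gao and Zhang (2014), hereafter CGZ, developed this into their semiparametric localized bandwidth (SLB) for time series. Their forecasting evidence is that its rolling logarithmic score exceeds that of global bandwidths, by between 0.002 and 0.153, for Eurodollar rates and S&P 500 returns.

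In such a comparison, the bandwidth is evaluated at the outcome being scored. It is well known that the resulting estimate need not integrate to one, so the usual justification of the score is lost. The question is how large the effect is, and whether it survives in large samples.

The closest results that we know concern particular rules. For independent data, the $k$th nearest neighbour rule has an asymptotic logarithmic bias of $\log k-\Gamma'(k)/\Gamma(k)$, which is the correction used in entropy estimation (Kozachenko and Leonenko, 1987; Singh et al., 2003; Berrett, Samworth and Yuan, 2019). Young and Dunson (2019) studied that estimator under a mixing condition. Diks, Panchenko and van Dijk (2011) showed that weighting the score can make it favour wrong forecasts, and Theis, van den Oord and Bethge (2016) exhibited related failures of kernel likelihoods for generative models. We know of no result that covers all localized bandwidths, or any that requires only ergodicity and a conditional density.

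The contributions of this paper are the following. All kernels are bounded and radially decreasing.

(i) For stationary ergodic series with a conditional density and finite logarithmic moments, the largest gain over the true marginal density from vanishing localized bandwidths converges to a constant $c_K\in(0,1]$. The constant does not depend on the process, and equals one for the uniform kernel.

(ii) On the real line, we allow any sample whose empirical distribution converges to the law of the outcome, again under logarithmic moment conditions. The Gaussian kernel can then always gain more than 0.44 with unrestricted bandwidths, and cannot gain 1.043 with vanishing ones. For kernels convex on the half-line, the sharp upper bound is one.

(iii) The SLB forecast always has infinite mass. For smooth densities with regular tails, we obtain its limiting score for small fixed prior scales and shapes above $5/2$. It exceeds that of the true marginal density for shapes up to $7/2$.

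(iv) Under the same conditions, the familiar practice of smoothing more where the density is lower also outscores the true marginal density. The gain has the order of the squared bandwidth, whereas a global bandwidth loses only at fourth order.

Several tools are borrowed. The Poisson approximation is the martingale method of Freedman (1974) and Durrett and Resnick (1978). Conditional densities were used for ergodic density estimation by Györfi (1981). The law in Theorem 2(i) is due to Daniels (1945) and Pyke (1959). The level set identity in Lemma 4 is a one-dimensional form of partial balayage (Gustafsson and Sakai, 1994), in the spirit of the rising sun lemma of Riesz (1932), and we claim no novelty for the identity itself.

Section 2 sets up the problem and Section 3 states the theorems. Section 4 applies them to forecast comparisons, and Section 5 concludes. Appendix A contains four lemmas, and Appendix B proves the theorems.

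## 2 Localized bandwidths and the logarithmic score

Let $\{X_i:i\in\mathbb Z\}$ be a stationary series in $\mathbb R^d$ with marginal density $f$. We forecast $X_0$ from the rolling sample $X_{-n},\dots,X_{-1}$ through

$$\widehat f(x|h)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_{-i}-x}{h}\Big).$$

A *selector* is a positive measurable function $\widehat h(x)$ of $x$ and the sample. Its *score gap* is

$$G_n(\widehat h)=\mathbb E\Big[\log\widehat f\big(X_0\,\big|\,\widehat h(X_0)\big)-\log f(X_0)\Big].$$

For independent data, every forecast that integrates to one has a nonpositive gap.

Let $r_k(x)$ be the distance from $x$ to its $k$th nearest sample point. Fix a sequence $b_n\to0$ with $nb_n^d\to\infty$. We call a selector *local* if $\widehat h(x)\le\max\{b_n,r_1(x)\}$. The term $r_1(x)$ only serves to keep the forecast away from zero at outlying points. Put

$$M_n(x)=\sup\big\{\widehat f(x|h):0<h\le\max\{b_n,r_1(x)\}\big\}.$$

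Under Assumption 2 below and for $x$ outside the sample, $\widehat f(x|\cdot)$ is upper semicontinuous and tends to zero as $h\to0$. The supremum is therefore attained, and we denote the largest maximizer by $h_n^*(x)$. This selector has the largest gap among local selectors. In the Bayesian construction of CGZ, it is the posterior mode under a flat prior on the permitted interval.

The SLB itself uses $d=1$, the Gaussian kernel $\phi$, and an inverse Gamma prior $\pi$ for $h^2$ with parameter $\theta=(\alpha,\beta)$. Its posterior mean bandwidth is

$$h_n(x)=c_\alpha\frac{\sum_is_i^{-2\alpha}}{\sum_is_i^{-2\alpha-1}},\qquad s_i=\Big(\beta+\frac{(x-X_{-i})^2}2\Big)^{1/2},\qquad c_\alpha=\frac{\Gamma(\alpha)}{\Gamma(\alpha+1/2)}.\tag{1}$$

Its population version is $h_0(x)=\mathbb E_\pi[hf(x|h)]/\mathbb E_\pi[f(x|h)]$, where $f(\cdot|h)=f*K_h$ and $K_h(u)=h^{-d}K(u/h)$.

## 3 Asymptotic theory

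Each theorem uses only some of the following conditions.

**Assumption 1.** (i) $\{X_i\}$ is strictly stationary and ergodic. (ii) Given $X_{-1},X_{-2},\dots$, the variable $X_0$ has a Lebesgue density $g_0$. (iii) $\mathbb E\log_+g_0(X_0)<\infty$ and $\mathbb E\log(1+|X_0|)<\infty$.

**Assumption 2.** $K$ is a bounded probability density, and is a nonincreasing, left-continuous function of $|u|$. It is scaled so that $K(u)>0$ for $|u|\le1$.

**Assumption 3.** We have $d=1$, and $\mu_n$ are nonrandom, finitely supported probability measures converging weakly to the law with density $f$. The outcome $Y$ has density $f$, with $\mathbb E\log_+f(Y)<\infty$ and $\mathbb E\log(1+|Y|)<\infty$.

**Assumption 4.** We have $d=1$ and $\mathbb EX_0^2<\infty$. The density $f$ is positive and twice continuously differentiable, and $f,f',f''$ are bounded. For some $\delta>0$ and $p>2$, $\int fF^p<\infty$, where

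$$F(x)=\sup_{0<h\le\delta}|f''*\phi_h(x)|/f(x).$$

Assumption 1 permits long memory and discontinuous or unbounded densities. It implies $\mathbb E|\log f(X_0)|<\infty$: Jensen's inequality controls the positive part, and comparison with a density proportional to $(1+|x|)^{-d-1}$ controls the negative part. Under Assumption 3 we set $\widehat f(\cdot|h)=\mu_n*K_h$ and define $M_n$ accordingly. Assumption 4 holds for normal densities, for Student densities with finite variance, and for finite mixtures of these.

Let $\mathcal P$ be a unit-rate Poisson process on $\mathbb R^d$, and define

$$\Lambda_K=\sup_{h>0}\sum_{z\in\mathcal P}K_h(z),\qquad c_K=\mathbb E\log\Lambda_K .$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold as $n\to\infty$.*

*(i) $M_n(X_0)/f(X_0)\to_D\Lambda_K$.*

*(ii) The largest score gap among local selectors satisfies $G_n(h_n^*)\to c_K$.*

*(iii) For the uniform kernel on the unit ball and fixed $k\ge1$, $G_n(r_k)\to\log k-\Gamma'(k)/\Gamma(k)>0$.*

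**Remark 1.** The limits depend on neither the density nor the serial dependence. Part (i) also shows that the selector with the best score is inconsistent. Part (iii) extends the nearest neighbour bias formula to series with no mixing property.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) For the uniform kernel, in every dimension, $\log\Lambda_K$ is standard exponential, so $c_K=1$.*

*(ii) In general $0<a_K\le c_K\le1$, where $a_K=\sup_u\omega_d|u|^dK(u)$ and $\omega_d$ is the volume of the unit ball. For the univariate Gaussian kernel, $a_K=2\phi(1)>0.48$.*

**Remark 2.** The restriction to a scalar bandwidth matters. With an unrestricted localized bandwidth matrix and $d\ge2$, the gain is infinite for every $n$. One simply points one axis of the kernel at a sample point and shrinks the other axes.

Estimated residuals and deterministic ensembles need not be locally Poisson, so they require a different argument. For $l,r>0$, let $\Delta_{l,r}$ be the triangular density on $[-l,r]$ with its peak at zero. For a measure or density $\mu$, put

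$$T\mu(y)=\sup_{l,r>0}\int\Delta_{l,r}(z-y)\,\mu(dz).$$

This is the best triangular kernel forecast with separate left and right bandwidths. We also need two constants:

$$\ell_K=\sup\{\ell:\ 2\ell(1-|\cdot|)_+\le K_h\text{ for some }h>0\},$$

$$u_K=\inf\Big\{\int\bar K:\ \bar K\ge K,\ \bar K\text{ even and convex on }(0,\infty)\Big\}.$$

They satisfy $0<\ell_K\le1/2$ and $1\le u_K\le2$.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and put $R=Tf(Y)/f(Y)$.*

*(i) $\mathbb E\log\{T\mu_n(Y)/f(Y)\}\to\mathbb E(\log R+1/R)\ge1$.*

*(ii) $\liminf_n\mathbb E\log\{\sup_{h>0}\widehat f(Y|h)/f(Y)\}\ge\ell_K$.*

*(iii) $\limsup_n\mathbb E\log\{M_n(Y)/f(Y)\}\le1+\log u_K$.*

*(iv) For every $K$ there are $b_n$, and $\mu_n$ converging to the uniform law on $[0,1]$, such that $\liminf_n\mathbb E\log\{M_n(Y)/f(Y)\}\ge1$.*

*For the Gaussian kernel, $\ell_K>0.44$ and $1+\log u_K<1.043$.*

**Remark 3.** Kernels convex on $(0,\infty)$, such as the triangular and Laplace kernels, have $u_K=1$. For them, parts (iii) and (iv) identify the worst case over all consistent samples exactly.

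We now turn to rules that were not designed to exploit the score. Write $J=\int(f'')^2/f$, and let $\bar h=\sqrt\beta\,\Gamma(\alpha-1/2)/\Gamma(\alpha)$ be the prior mean of $h$.

**Theorem 4.** *Let $K=\phi$.*

*(i) For every sample and all $\alpha,\beta>0$, $\int\widehat f(x|h_n(x))\,dx=\infty$.*

*(ii) Under Assumptions 1(i) and 4, $G_n(h_n)$ converges for fixed $\theta$ to a limit $G(\theta)$. The limit is unchanged if $\theta$ is replaced by an estimator that takes values in a compact subset of $(0,\infty)^2$ and converges to $\theta$ in probability. For fixed $\alpha>5/2$, as $\beta\to0$,*

$$G(\theta)=\Big(\gamma_\alpha-\frac18\Big)\bar h^4J+o(\beta^2),\qquad \gamma_\alpha=\frac{\Gamma(\alpha)^2}{4(\alpha-1)(\alpha-3/2)\Gamma(\alpha-1/2)^2}.$$

*The limiting gap of the global bandwidth $\bar h$ is $-\bar h^4J/8+o(\beta^2)$.*

*(iii) Under the same assumptions, if $5/2<\alpha\le7/2$, then $G(\theta)>0$ for all sufficiently small $\beta$.*

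**Remark 4.** A fixed limit for the hyperparameters is the setting of Theorems 1–4 of CGZ. The proof shows that the SLB and the global bandwidth $\bar h$ have the same leading pointwise error, $\bar h^2f''(x)/2$. Nevertheless, for every $\alpha>5/2$, the score prefers the SLB by $\gamma_\alpha\bar h^4J+o(\beta^2)$.

**Theorem 5.** *Let $K=\phi$, and let Assumptions 1(i) and 4 hold. Let $w$ be continuously differentiable on $[0,\infty)$, with $w'<0$ and $\inf w>0$. Let $\widetilde f_n\ge0$ be a pilot estimate with $\widetilde f_n(X_0)\to_Pf(X_0)$. Then, as $a\to0$,*

$$\lim_{n\to\infty}G_n\big(a\,w(\widetilde f_n)\big)=a^2\int w(f)\,|w'(f)|\,(f')^2\,dx+o(a^2).$$

**Remark 5.** The integral is positive. This gain of order $a^2$ dominates the differences of order $a^4$ between the limiting scores of global bandwidths of comparable size.

## 4 Consequences for forecast comparison

### 4.1 Rolling samples

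Fix a large window $n$ and let the evaluation period grow, as in Amisano and Giacomini (2007). By the ergodic theorem, the average score difference between a localized forecast and $f$ converges to $G_n$. If $G_n>0$, any test that divides this average by a standard error tending to zero will prefer the localized forecast with probability tending to one.

The forecast can even outscore the true conditional density $g_0$. Under Assumptions 1 and 2, the gap of $h_n^*$ relative to $g_0$ tends to $c_K-I$, where $I=\mathbb E\log\{g_0(X_0)/f(X_0)\}$.

For a Gaussian AR(1) series with coefficient $\rho$, we have $I=-\frac12\log(1-\rho^2)$. Thus a forecast that ignores the order of the observations outscores the correct model whenever $|\rho|\le0.92$ for the uniform kernel, and whenever $|\rho|\le0.78$ for the Gaussian kernel.

### 4.2 Conditional heteroscedasticity

Let $y_t=\sigma_t\varepsilon_t$, where $\varepsilon_t$ is independent of the past and has a density $f$ satisfying the moment conditions of Assumption 3. Suppose that, in probability, the empirical law of the residuals $\widehat\varepsilon_i$ converges weakly to $f$ and $\widehat\sigma_t/\sigma_t\to1$.

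Consider the residual-based kernel forecast of $y_t$. Its ratio to the true conditional density equals $\widehat f(\varepsilon_t|h)/f(\varepsilon_t)$ for the sample $(\widehat\sigma_t/\sigma_t)\widehat\varepsilon_i$ and a rescaled $h$. We can apply Theorem 3(ii) conditionally on the past, along almost surely convergent subsequences. With probability tending to one, some localized bandwidth for the Gaussian kernel then outscores the true conditional density by more than 0.44 in conditional expectation.

### 4.3 A valid score

For a bounded set $A$ and a nonnegative forecast $q$, one may use

$$1_A(y)\log q(y)-\int_Aq .$$

Since $\log u\le u-1$, the true density maximizes its expectation among all nonnegative functions. This is the mass correction of local likelihood (Loader, 1996). Normalizing over the whole line is not available for the SLB, by Theorem 4(i).

## 5 Conclusions

For ergodic series with conditional densities and finite logarithmic moments, localizing the bandwidth can raise the logarithmic score above that of the true marginal density by a universal constant. For the univariate Gaussian kernel, this constant is more than three times the largest improvement reported by CGZ. Under smoothness conditions, their own selector also outscores the true marginal density for a range of hyperparameters.

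We have not reanalysed their data, and our results do not show that the reported improvements are spurious. They show that the uncorrected score cannot establish an improvement.

Three questions remain open. We have no closed form for $c_K$ with the Gaussian kernel. Its worst case over all consistent samples is only located between 1 and 1.043. Theorems 4 and 5 let the sample size grow before the bandwidth scale shrinks, and so do not cover joint limits.

## Appendix A

This appendix fixes notation and proves four lemmas. Lemmas 1–3 use Assumption 1. Positive constants $c,C$ may change from line to line.

Let $B(x;v)$ be the closed ball of volume $v$ centred at $x$. For a function or finite measure $e$, let $e(x;v)$ be its average over this ball, and put $\mathcal Me(x)=\sup_v|e|(x;v)$. We use Lebesgue's differentiation theorem and the Hardy–Littlewood inequality (Stein, 1970, Chapter I),

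$$\operatorname{Leb}\{\mathcal Me>\lambda\}\le C\|e\|_1/\lambda.\tag{2}$$

In Lemmas 1–3 and the proof of Theorem 1, $\mu_n$ is the empirical measure of the sample and $N_x(t)=n\mu_n(B(x;t/n))$.

By Assumption 2, $K$ is a mixture of uniform densities on centred balls. Let $\nu$ be the mixing law of their volumes. For $x$ outside the sample,

$$\widehat f(x|h)=\int\frac{N_x(sv)}{sv}\,\nu(dv),\qquad s=nh^d.\tag{3}$$

In particular, $\widehat f(x|h)\le\mathcal M\mu_n(x)$. Define

$$\Phi(N)=\sup_{s>0}\int\frac{N(sv)}{sv}\,\nu(dv).$$

If $\Pi$ is a unit-rate Poisson counting process on $[0,\infty)$, then $\Phi(\Pi)$ has the law of $\Lambda_K$, and $\Phi(\Pi(c\,\cdot))=c\,\Phi(\Pi)$.

Let $\mathcal F_i=\sigma(X_j:j\le i)$, and let $g_i$ be the stationary, jointly measurable density of $X_i$ given $\mathcal F_{i-1}$. We take $f=\mathbb Eg_0$. Sums and products over $i$ run from $-n$ to $-1$. Write

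$$p_i(t)=\mathbb P\{X_i\in B(x;t/n)\mid\mathcal F_{i-1}\}=(t/n)\,g_i(x;t/n).$$

**Lemma 1.** *For almost every pair $x\ne x'$ in $\{f>0\}$, the point processes $N_x$ and $N_{x'}$ converge jointly to independent Poisson processes with rates $f(x)$ and $f(x')$.*

*Proof.* By Fubini's theorem, almost every $x$ is a Lebesgue point of $f$ and is almost surely a Lebesgue point of $g_0$. For such $x$, $g_0(x;v)\to g_0(x)$ almost surely as $v\to0$, and the expectations converge too. Scheffé's lemma gives convergence in mean. Hence

$$\mathbb E\sum_i|p_i(t)-t\,g_i(x)/n|\to0 .$$

The ergodic theorem gives $n^{-1}\sum_ig_i(x)\to_Pf(x)$, and integrability gives $n^{-1}\max_ig_i(x)\to_P0$. Therefore

$$\sum_ip_i(t)\to_Ptf(x),\qquad\max_ip_i(t)\to_P0.\tag{4}$$

Take nonnegative step functions $\psi,\psi'$ with compact support in $[0,\infty)$, and put

$$Z_i=\exp\{-\psi(n\omega_d|X_i-x|^d)-\psi'(n\omega_d|X_i-x'|^d)\},\qquad m_i=\mathbb E[Z_i\mid\mathcal F_{i-1}].$$

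For large $n$, the two terms in the exponent have disjoint supports. Then $1-m_i$ is a fixed linear combination of the quantities $p_i(t)$ at $x$ and $x'$. By (4), $\prod_im_i\to_Pe^{-L}$, where

$$L=f(x)\int(1-e^{-\psi})+f(x')\int(1-e^{-\psi'}).$$

Replace $Z_i$ and $m_i$ by one from the first index at which the running product of the $m_i$ falls below $e^{-L}/2$. This change is predictable, and it occurs with probability tending to zero. After the change, $\prod_i(Z_i/m_i)$ has mean one and is at most $2e^L$. It follows that $\mathbb E\prod_iZ_i\to e^{-L}$, which is the required Laplace functional. ∎

Let $Q$ be the product of the law of the past and the measure $f(x)\,dx$.

**Lemma 2.** *Let $v_n\to0$, and put $D_{n,\tau}=\sup_{\tau\le t\le nv_n}|N_x(t)/t-f(x)|$. For every $\eta>0$,*

$$\lim_{\tau\to\infty}\limsup_{n\to\infty}Q(D_{n,\tau}>\eta)=0 .$$

*Proof.* Put $\bar g_n=n^{-1}\sum_ig_i$. The mean ergodic theorem gives $\mathbb E|\bar g_n(x)-f(x)|\to0$ for almost every $x$, and this expectation is at most $2f(x)$. Thus $\mathbb E\|\bar g_n-f\|_1\to0$. By (2), $\mathcal M(\bar g_n-f)\to0$ in $Q$-probability.

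Since $\sum_ip_i(t)/t=\bar g_n(x;t/n)$, differentiation of $f$ now gives

$$\sup_{0<t\le2nv_n}\Big|\sum_ip_i(t)/t-f(x)\Big|\to0\quad\text{in }Q\text{-probability}.$$

The difference $N_x(t)-\sum_ip_i(t)$ is a sum of martingale differences with variance at most $t\,\mathcal Mf(x)$. Let $t_j=\tau(1+\epsilon)^j$ for $j\ge0$, with $0<\epsilon<1$. Chebyshev's inequality gives

$$\mathbb P\Big\{\Big|N_x(t_j)-\sum_ip_i(t_j)\Big|>\epsilon t_j\text{ for some }j\Big\}\le\frac{2\mathcal Mf(x)}{\epsilon^3\tau}.$$

Here $\mathcal Mf(x)$ is finite almost everywhere. Between grid points, monotonicity of $N_x$ costs at most a factor $1+\epsilon$. Let $n\to\infty$, then $\tau\to\infty$, and then $\epsilon\to0$. ∎

**Lemma 3.** *The sequences $\log_+\mathcal M\mu_n(X_0)$ and $\log_+\{nr_k(X_0)^d\}$, for fixed $k$ and $n\ge k$, are uniformly integrable.*

*Proof.* Conditioning on the past and using (2), we obtain

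$$\mathbb P\{\mathcal M\mu_n(X_0)>\lambda\}\le\mathbb P\{g_0(X_0)>\sqrt\lambda\}+C\lambda^{-1/2}.$$

This bound is integrable against $d\lambda/\lambda$ on $[1,\infty)$, which proves the first claim.

For a set $A$, consider the event that $X_t\in A$ while fewer than $k$ of its $n$ predecessors lie in $A$. It can occur at no more than $k$ of any $n+1$ consecutive times. By stationarity, its probability is at most $k/(n+1)$.

Put $r=(\lambda/n)^{1/d}$ and $\varrho=\lambda^{1/(2d)}/2$. If $1\le\lambda\le n^2$, partition $\{|x|\le\varrho\}$ into at most $C(1+\varrho/r)^d$ sets of diameter at most $r$. Applying the preceding bound to each set gives

$$\mathbb P\{r_k(X_0)>r\}\le\mathbb P(|X_0|>\varrho)+Ck\lambda^{-1/2}.$$

If $\lambda>n^2$, then $r>2\varrho$, so $\mathbb P\{r_k(X_0)>r\}\le(k+1)\,\mathbb P(|X_0|>\varrho)$. Both bounds are integrable against $d\lambda/\lambda$. ∎

**Lemma 4.** *Let $\lambda>0$. Every measure $\mu$ on $\mathbb R$ of mass at most one satisfies $\lambda\operatorname{Leb}\{T\mu>\lambda\}\le1$, with equality if $\mu$ is a finitely supported probability measure.*

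*Suppose that finitely supported measures $\mu_n$ of mass at most one converge weakly to a measure with density $e$. Then, for every $\psi\in L_1$,*

$$\int\psi\,1\{T\mu_n\le\lambda\}\to\int\psi\,(1-e/\lambda)\,1\{Te\le\lambda\}.\tag{5}$$

*Proof.* Define

$$V(y)=\frac12\int(|y-z|-|z|)\,\mu(dz)-\frac{\lambda y^2}2,$$

so that $V''=\mu-\lambda\,dy$. Let $\overline V$ be the least concave majorant of $V$. Two integrations by parts give

$$\int\Delta_{l,r}(z-y)\,\mu(dz)-\lambda=\frac2{l+r}\Big\{\frac{V(y+r)-V(y)}r-\frac{V(y)-V(y-l)}l\Big\}.$$

Thus $T\mu(y)>\lambda$ exactly when some chord of $V$ passes strictly above $V(y)$. Consequently

$$O:=\{T\mu>\lambda\}=\{V<\overline V\}.$$

Since $\Delta_{l,r}\le2/(l+r)$, only chords with $l+r\le2/\lambda$ matter. In particular, $\overline V$ is finite and decreases quadratically at infinity. It is affine on each component of the open set $O$, so these components are bounded.

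At a point $y\notin O$, the one-sided derivatives satisfy

$$V'_-\ge\overline V'_-\ge\overline V'_+\ge V'_+\ge V'_- ,$$

where the last inequality holds because $V'_+-V'_-=\mu(\{y\})$. Hence all four are equal, and $\mu$ has no atom outside $O$.

At the two ends of a component $A$ of $O$, the derivatives of $V$ agree. This says that $\mu(A)=\lambda\operatorname{Leb}(A)$. Summing over components proves the first assertion.

Moreover, $\overline V'$ equals $V'$ outside $O$ and is constant on each component, and $\mu-\lambda\,dy$ gives each component zero mass. Therefore

$$\overline V''=1_{O^c}\,(\mu-\lambda\,dy).\tag{6}$$

Now let $V_n$ and $V$ correspond to $\mu_n$ and $e$. Weak convergence and equicontinuity give $V_n\to V$ locally uniformly. The bound on chord lengths gives the same for their majorants, so $\overline V_n''\to\overline V''$ as distributions. By (6), this reads

$$\lambda\,1\{T\mu_n\le\lambda\}\to(\lambda-e)\,1\{Te\le\lambda\}.$$

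The functions on the left are uniformly bounded, so the convergence extends to all test functions in $L_1$. ∎

## Appendix B

**Proof of Theorem 1.**

*Step 1: truncation.* For $\tau>0$, define

$$N_x^\tau(t)=N_x(t\wedge\tau)+f(x)(t-\tau)_+ .$$

Use Lemma 2 with $v_n=b_n^{d/2}$, and put $S=\mathcal M\mu_n(x)+f(x)$. By (2), $S$ is bounded in $Q$-probability. Both $N_x(t)/t$ and $N_x^\tau(t)/t$ lie in $[0,S]$. For large $n$, we also have $|N_x^\tau(t)/t-f(x)|\le D_{n,\tau}$ for all $t\ge\tau$.

If $s\le nb_n^d$, replacing $N_x$ by $N_x^\tau$ changes the integral in (3) by at most

$$2D_{n,\tau}+S\,\nu\{v>1/v_n\}.$$

If $s\ge nb_n^d$, the integral formed from $N_x^\tau$ differs from $f(x)$ by at most

$$D_{n,\tau}+S\,\nu\{v<\tau/(nb_n^d)\}.$$

By Lemma 1, $Q\{r_1(x)\le b_n\}\to1$. It follows that

$$|M_n(x)-\Phi(N_x^\tau)|\le4D_{n,\tau}+o_Q(1).\tag{7}$$

The joint law of the past and $X_0$ has density $g_0(x)/f(x)$ with respect to $Q$, and this density does not depend on $n$. Hence (7) and Lemma 2 remain true with $x=X_0$.

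*Step 2: continuity.* The value $\Phi(N_x^\tau)$ depends only on $f(x)$ and the jump points of $N_x$ in $(0,\tau]$. Suppose that two configurations have equally many points, and that corresponding points differ by a factor of at most $1+\epsilon$. Their truncated counting functions then satisfy $N'(t)\le N((1+\epsilon)t)$, and conversely. Their values of $\Phi$ therefore differ by a factor of at most $1+\epsilon$. Thus $\Phi(N_x^\tau)$ is a continuous function of the configuration.

*Step 3: evaluation at $X_0$.* For a bounded continuous function $\psi$, put $W_n(x)=\psi(\Phi(N_x^\tau)/f(x))$. Let $W^\tau(x)$ be the expectation of the same quantity for a Poisson process of rate $f(x)$. By Lemma 1 and Step 2,

$$\mathbb E\big[\{W_n(x)-W^\tau(x)\}\{W_n(x')-W^\tau(x')\}\big]\to0$$

for almost every pair $x,x'$. Dominated convergence gives

$$\mathbb E\Big[\Big(\int e\,(W_n-W^\tau)\Big)^2\Big]\to0$$

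for each nonrandom $e\in L_1(\{f>0\})$.

The density $g_0$ is an integrable random element of this separable space. It can therefore be approximated in mean by random elements taking finitely many values. Since $W_n$ is uniformly bounded, we obtain

$$\mathbb EW_n(X_0)=\mathbb E\int g_0W_n\to\int fW^\tau.\tag{8}$$

*Step 4: conclusion.* We have $|\Phi(N)-\Phi(N')|\le\sup_t|N(t)-N'(t)|/t$. The strong law for the Poisson process therefore gives $W^\tau(x)\to\mathbb E\psi(\Lambda_K)$ as $\tau\to\infty$. Combining this with (7), (8) and Lemma 2 proves (i).

For some $c>0$,

$$\frac c{nr_1(X_0)^d}\le M_n(X_0)\le\mathcal M\mu_n(X_0).$$

By Lemma 3, $\log M_n(X_0)$ is uniformly integrable. As $\log f(X_0)$ is integrable, (ii) follows from (i).

For (iii), the sample points are almost surely at distinct distances from $X_0$. The forecast is then $k/t_k$, where $t_k=n\omega_dr_k(X_0)^d$ is the $k$th jump point of $N_{X_0}$. The argument of Step 3 shows that $f(X_0)t_k$ converges in law to a Gamma variable of shape $k$. That variable has mean logarithm $\Gamma'(k)/\Gamma(k)$, which is less than $\log k$ by Jensen's inequality. Lemma 3 again supplies uniform integrability. ∎

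**Proof of Theorem 2.**

For the uniform kernel, $\Lambda_K$ has the law of $\Lambda=\sup_{t>0}\Pi(t)/t$. Pyke (1959) gives $\mathbb P(\Lambda>\lambda)=1/\lambda$ for $\lambda\ge1$, which is (i).

For a general kernel, $\Phi(\Pi)\le\Lambda$ because $\nu$ is a probability measure. Letting $s\to\infty$ in the definition of $\Phi$ gives $\Phi(\Pi)\ge1$. For each $u$, $K$ dominates $\omega_d|u|^dK(u)$ times the uniform density on the ball of radius $|u|$. Hence

$$\max(1,a_K\Lambda)\le\Phi(\Pi)\le\Lambda .$$

Since $a_K\le1$, we have $\mathbb E\log_+(a_K\Lambda)=a_K$, and (ii) follows. ∎

**Proof of Theorem 3.**

(i) Let $\xi$ be uniform on $(0,1)$ and independent of $Y$. Note that $Tf\ge f$ almost everywhere. Taking $\psi=f1_A$ in (5), for arbitrary Borel sets $A$, shows that

$$T\mu_n(Y)\to_D\max\{f(Y)/\xi,\ Tf(Y)\},\tag{9}$$

jointly with any measurable function of $Y$.

Tightness of $\{\mu_n\}$ gives $T\mu_n(y)\ge c/(1+|y|)$, and the same bound holds for $Tf$. Lemma 4 gives

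$$\mathbb P\{T\mu_n(Y)>\lambda\}\le\mathbb P\{f(Y)>\sqrt\lambda\}+\lambda^{-1/2}.$$

Hence $\log T\mu_n(Y)$ is uniformly integrable. Part (i) follows because $\mathbb E[\log\max(1/\xi,R)\mid Y]=\log R+1/R$ for $R\ge1$.

(ii) With $L=\max(l,r)$, we have $\Delta_{l,r}(z)\le(2/L)(1-|z|/L)_+$. Thus $\sup_h\widehat f(y|h)\ge\ell\,T\mu_n(y)$ for every $\ell<\ell_K$.

For fixed $h$, $\widehat f(y|h)\to f(y|h)$ boundedly, since $K$ is bounded and almost everywhere continuous. By (9) and uniform integrability,

$$\liminf_n\mathbb E\log\sup_{h'>0}\widehat f(Y|h')\ge\mathbb E\log\max\{\ell f(Y)/\xi,\ \ell\,Tf(Y),\ f(Y|h)\}.$$

Let $h\to0$ and apply Fatou's lemma, using $\log\{\ell\,Tf(Y)\}$ as an integrable lower bound. The limit is at least

$$\mathbb E\log f(Y)+\mathbb E\log_+(\ell/\xi)=\mathbb E\log f(Y)+\ell .$$

Now let $\ell\uparrow\ell_K$.

(iii) Let $\bar K$ be a majorant as in the definition of $u_K$, with mass $u$. Then $\bar K/u$ is a mixture of symmetric triangular densities. Hence $\mu*K_h\le u\,T\mu$ away from the atoms of $\mu$. In particular, $\log_+M_n(Y)$ is uniformly integrable.

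Partition the line into dyadic intervals of length $2^{-m}$, and let $A(y)$ be the interval containing $y$. For $f$-almost every $y$, we have $\max\{b_n,r_1(y)\}\to0$. Since $|z|K(z)\to0$ at infinity, atoms outside $A(y)$ contribute $o(1)$ to $M_n(y)$. Therefore

$$M_n(y)\le u\,T(\mu_n|_{A(y)})(y)+o(1).$$

Applying (5) on each interval, together with uniform integrability of the positive parts, gives

$$\limsup_n\mathbb E\log M_n(Y)\le\log u+\mathbb E\log\max\{f(Y)/\xi,\ T(f1_{A(Y)})(Y)\}.$$

A triangular density is a mixture of uniform densities on intervals containing its peak. So $T(f1_{A(y)})(y)$ is at most the supremum of the averages of $f$ over subintervals of $A(y)$ that contain $y$. It consequently decreases to $f(y)$ almost everywhere as $m\to\infty$. By monotone convergence, the right-hand side tends to $\log u+\mathbb E\log f(Y)+1$. Taking the infimum over $\bar K$ proves (iii).

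(iv) Fix integers $q\ge2$ and $m\ge1$, and small $b,\eta>0$. Start with $\rho_0=1_{[0,1]}$. Given the step density $\rho_j$, choose $h_j<b$ such that $\|\rho_j*K_{h_j}-\rho_j\|_1<\eta$. Take $h_0$ so small that also $\rho_0*K_{h_0}\ge0.4$ on $[0,1]$.

To form $\rho_{j+1}$, divide the intervals on which $\rho_j$ is constant into very short cells. In each cell, delete the first fraction $1/q$ and multiply the density on the remainder by $q/(q-1)$. The kernel has bounded variation. We can therefore make the cells so short that the distribution function, and the convolutions with $K_{h_0},\dots,K_{h_j}$, change uniformly by less than $\eta2^{-j}$.

For all large $n$, replacing $\rho_m$ by its $n$-point quantile measure $\mu_n$ changes the distribution function and the convolutions with $K_{h_0},\dots,K_{h_m}$ by less than $\eta$. Then $\max_{j\le m}\widehat f(\cdot|h_j)$ is at least $1/3$ on $[0,1]$, and lies within $Cm\eta$ of $\max_{j\le m}\rho_j$ in $L_1[0,1]$.

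The sets $\{\rho_j>0\}$ are nested and have measures $(1-1/q)^j$. Hence

$$\int_0^1\log\max_{j\le m}\rho_j=(q-1)\log\Big(\frac q{q-1}\Big)\{1-(1-1/q)^m\}.$$

This tends to one as $m\to\infty$ and then $q\to\infty$. A diagonal choice, with $m\eta\to0$ and with $b=b_n\to0$ sufficiently slowly, proves (iv).

It remains to evaluate the Gaussian constants. The maximum of $(1-y)e^{y^2/0.405}$ on $[0,1]$ occurs at $y=(1+\sqrt{0.19})/2$ and is less than $1.0071$. Taking $h=0.45$ gives

$$\ell_K\ge\big(0.9\sqrt{2\pi}\times1.0071\big)^{-1}>0.44 .$$

For the upper bound, take $\bar K(z)=\phi(1)(2-|z|)$ for $|z|\le1$, and $\bar K(z)=\phi(z)$ otherwise. This function majorizes $\phi$ and is convex on $(0,\infty)$. Its mass is $3\phi(1)+2\int_1^\infty\phi<1.0433$. ∎

**Proof of Theorem 4.**

(i) By (1), $h_n(x)/|x|\to c_\alpha/\sqrt2$ as $|x|\to\infty$. Hence $|x|\,\widehat f(x|h_n(x))$ has a positive limit, and the integral diverges.

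(ii) *The limit in $n$.* The empirical measure converges weakly almost surely, and $h_n\ge c_\alpha\sqrt\beta$. Thus $\widehat f(x|h_n(x))\to f(x|h_0(x))$ for all $x$, locally uniformly in $\theta$, and the forecast is bounded above.

For a lower bound, put $H=n^{-1}\sum_is_i^{-2\alpha-1}$. Jensen's inequality gives $h_n\le c_\alpha H^{-1/(2\alpha+1)}$. Also, $h_n/c_\alpha$ is the mean of the $s_i$ under the weights $s_i^{-2\alpha-1}/(nH)$.

By Markov's inequality, the indices with $s_i\le2h_n/c_\alpha$ carry weight at least $1/2$. There are therefore at least $nH\beta^{\alpha+1/2}/2$ of them, and each contributes at least $c/(nh_n)$ to the forecast. Hence

$$\widehat f(x|h_n(x))\ge cH^{1+1/(2\alpha+1)},\qquad \log H\ge-\frac{2\alpha+1}n\sum_i\log s_i .$$

These bounds give uniform integrability of the score, uniformly over compact sets of $\theta$. For fixed or consistently estimated $\theta$, we conclude that

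$$G_n(h_n)\to G(\theta)=\int f(x)\log u_x(h_0(x))\,dx,\qquad u_x(h)=f(x|h)/f(x).$$

*Pointwise expansion.* Put $a=\sqrt\beta$ and $\kappa=f''/f$. The law of $h/a$ under $\pi$ does not depend on $a$, and Gamma integrals give $\operatorname{Cov}_\pi(h,h^2)=2\gamma_\alpha\bar h^3$.

The heat equation gives $u_x'(h)=h\,(f''*\phi_h)(x)/f(x)$. For fixed $x$, dominated convergence then yields

$$h_0-\bar h=\frac{\mathbb E_\pi[(h-\bar h)(u_x(h)-1)]}{\mathbb E_\pi u_x(h)}=\gamma_\alpha\bar h^3\kappa(x)+o(a^3).$$

Consequently $u_x(\bar h)-1=\bar h^2\kappa(x)/2+o(a^2)$ and $u_x(h_0)-u_x(\bar h)=\gamma_\alpha\bar h^4\kappa(x)^2+o(a^4)$. It follows that

$$E(x):=\log u_x(h_0)-\{u_x(\bar h)-1\}=\Big(\gamma_\alpha-\frac18\Big)\bar h^4\kappa(x)^2+o(a^4).\tag{10}$$

Since $\int f(x)\{u_x(\bar h)-1\}\,dx=0$, we have $G(\theta)=\int fE$. It remains to justify integrating (10).

*The main region.* For $h\le\delta$, we have $|u_x'(h)|\le hF$ and $|u_x(h)-1|\le h^2F/2$. Define

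$$v(x)=\mathbb E_\pi[h\{u_x(h)+1\}1\{h>\delta\}],\qquad\text{so that}\qquad\int fv\le Ca^{2\alpha}.$$

Let $A=\{a^2F\le c_0,\ v\le a\}$, where $c_0$ is a sufficiently small constant. For small $a$, the following hold on $A$:

$$\mathbb E_\pi u_x(h)\ge\tfrac12,\qquad|h_0-\bar h|\le C(a^3F+v),\qquad h_0\le Ca\le\delta,\qquad|u_x(h_0)-1|\le\tfrac12 .$$

Therefore $|E|\le C(a^4F^2+aFv)$ on $A$. By the Cauchy–Schwarz inequality and $\alpha>5/2$,

$$a\int_AfFv\le a\Big(\int fF^2\Big)^{1/2}\Big(a\int fv\Big)^{1/2}=O(a^{\alpha+3/2})=o(a^4).$$

Every fixed $x$ belongs to $A$ for small $a$. Dominated convergence now gives

$$\int_AfE=\Big(\gamma_\alpha-\frac18\Big)\bar h^4J+o(a^4).$$

*The remaining region.* Markov's inequality gives

$$\int_{A^c}f\le C(a^{2p}+a^{2\alpha-1})=O(a^{4+\eta})$$

for some $\eta>0$. Since $f$ is bounded and Lipschitz, it exceeds $f(x)/2$ within distance $cf(x)$ of $x$. Hence

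$$f(x|h)\ge cf(x)\min\{1,f(x)/h\}.\tag{11}$$

Together with $hf(x|h)\le\phi(0)$, this gives $h_0\le C/f(x)^2$, and then $f(x|h_0)\ge cf(x)^4$. Thus $|\log u_x(h_0)|\le C(1+|\log f(x)|)$.

All moments of $\log f(X_0)$ are finite, because $f$ is bounded and

$$\mathbb P\{f(X_0)<t\}\le\mathbb P(|X_0|>t^{-1/2})+2\sqrt t .$$

Hölder's inequality gives $\int_{A^c}f\,|\log u_x(h_0)|=o(a^4)$. Also,

$$\int_{A^c}f\,|u_x(\bar h)-1|\le Ca^2\Big(\int fF^2\Big)^{1/2}\Big(\int_{A^c}f\Big)^{1/2}=o(a^4).$$

This proves the expansion of $G(\theta)$.

For a bandwidth confined to a compact subset of $(0,\infty)$, Jensen's inequality gives

$$C\ge\log\widehat f(X_0|h)\ge-C-\frac Cn\sum_{i=1}^n(X_0-X_{-i})^2.\tag{12}$$

The score of the global bandwidth $\bar h$ is therefore uniformly integrable. Repeating the argument above with $\bar h$ in place of $h_0$ gives its expansion.

(iii) Strict log-convexity of $\Gamma$ gives $\Gamma(\alpha)^2/\Gamma(\alpha-1/2)^2>\alpha-1$. Hence $\gamma_\alpha>1/(4\alpha-6)\ge1/8$ when $5/2<\alpha\le7/2$. Finally, $J>0$ because no density on the line is affine. ∎

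**Proof of Theorem 5.**

For fixed $a$, the bandwidth lies in a compact subset of $(0,\infty)$. Weak convergence of the empirical measure, consistency of the pilot and (12) give

$$\lim_nG_n\big(aw(\widetilde f_n)\big)=\int f(x)\log u_x\big(aw(f(x))\big)\,dx .$$

After division by $a^2$, the logarithm converges pointwise to $w(f)^2f''/(2f)$. On $\{a^2F\le c_0\}$ this quotient is bounded in absolute value by $CF$. The complementary set has probability $O(a^{2p})$, and contributes $o(a^2)$ to the integral by (11) and Hölder's inequality. Therefore

$$\lim_nG_n\big(aw(\widetilde f_n)\big)=\frac{a^2}2\int w(f)^2f''+o(a^2).$$

Since $\int|f''|\le\int fF<\infty$, the derivative $f'$ has limits at $\pm\infty$, and these must be zero. Integration by parts gives

$$\frac12\int w(f)^2f''=-\int w(f)\,w'(f)\,(f')^2 ,$$

which completes the proof. ∎
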